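# Convex Minimization with $k$ Unknown Smooth Pieces: Square-Root Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of the maximum of $k$ convex functions with $L$-Lipschitz gradients on $\mathbb R^n$, when the oracle returns only the maximum and one active gradient. The exact penalty of a problem with $k-1$ functional constraints has this form. We give a deterministic method which, given $k$, $L$ and a bound $R$ on the distance to a solution, reaches accuracy $\epsilon\le LR^2$ in
$$O\Big(\sqrt{kLR^2/\epsilon}+k\ln(2LR^2/\epsilon)\Big)$$
oracle calls in any dimension. Under quadratic growth with a known modulus $\mu$, the first term becomes $\sqrt{kL/\mu}\,\ln(2+\mu R^2/\epsilon)$. The best earlier estimate has $k$ in place of $\sqrt k$. For small $\epsilon$ and high dimension we prove lower bounds that match up to an absolute constant, even for randomized methods; in the second case this requires $L/\mu\ge\max\{k,4\}$. The upper bounds extend to general piecewise smooth convex functions on $\mathbb R^n$, with a bound on the subgradients under the logarithm.

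## 1 Introduction

The Halving Square Method of Yu. E. Nesterov [1, 2] solves the dual of a smooth strongly convex problem with two functional constraints by cutting a square of multipliers. According to [1], it needs $O(\ln^3(1/\epsilon))$ evaluations of the primal functions and their gradients. So two constraints cost only logarithmic factors. The recursive extension to more constraints quickly becomes expensive [1, 3], and this leaves the question of what $m$ constraints really cost.

We study this question in the black-box model. An exact penalty turns the problem into minimization of the maximum of $k=m+1$ smooth functions. The method sees the maximum and one active gradient. It does not know which function is active and cannot form a Lagrangian.

There are recent results for this model. Han and Lewis [4] obtained local linear convergence. For functions with $k$ unknown smooth pieces and quadratic growth, Zhang and Sra [5] proved a global estimate $O(k^2\kappa\ln(1/\epsilon))$, where $\kappa=L/\mu$. Lin and Zhang [6] improved it to $O(k\sqrt\kappa\ln(1/\epsilon))$, the best estimate known to us. Their method spends about $k$ calls on every step of an accelerated scheme.

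We show that this product is unnecessary. For a maximum of $k$ smooth functions, with the parameters known,
$$O\big((k+\sqrt{k\kappa})\ln(1/\epsilon)\big)$$
calls suffice as $\epsilon\to0$ (Theorem 6.1). For $\kappa\ge\max\{k,4\}$ this is the exact order of the dimension-free complexity. Without a growth condition the exact order is $\sqrt{kLR^2/\epsilon}$ for small $\epsilon$ (Corollary 8.2). Theorem 5.2 gives the upper bounds for a wider class, which contains the piecewise smooth convex functions on $\mathbb R^n$. There a bound on the subgradients enters under the logarithm.

The method keeps the idea of narrowing a domain, but works in the primal space. Near a given point the pieces obstruct at most $k$ directions. The localization polyhedron is therefore thin in few directions and wide in all others. We measure it by a regularized inscribed ellipsoid, which charges only for the thin directions.

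Sections 2–5 describe and analyse the method. Sections 6 and 7 treat maxima and constrained problems. Section 8 contains the lower bound, and Section 9 discusses other methods and the sources of our tools.

## 2 Method Description

Consider the problem
$$f^*=\min_{x\in Q}f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is convex and $Q$ is a known closed convex set containing $0$. Norms are Euclidean, and $B(c,R)$ is a closed ball. We assume that the solution set $Q^*$ meets $B(0,R)$ and that
$$f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,Q^*)^2\qquad(x\in Q).\tag{1}$$
The value $\mu=0$ is allowed and imposes nothing.

At a point $y$ the oracle returns $f(y)$ and a subgradient $g(y)$. We call $\ell(x)=f(y)+\langle g(y),x-y\rangle$ a *tangent* and write $D_\ell(w)=f(w)-\ell(w)\ge0$. Only oracle calls are counted. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Definition 2.1.** Let $k\ge1$ and $L>0$. The function $f$ is *$(k,L)$-flat* if for every $w\in Q$ and $d>0$ there is a linear subspace $E$ of codimension at most $k$ such that
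$$f(w+v)\le f(w)+2Ld^2\qquad(v\in E,\ \|v\|\le d).$$

The subspace may depend on $w$ and $d$, and the method does not know it.

**Lemma 2.2.** *A convex function $f$ is $(k,L)$-flat in each of the following cases.*

1. *It is piecewise smooth on $\mathbb R^n$ in the sense of [5, 6]: some sets $X_1,\dots,X_k$ cover $\mathbb R^n$, and $f(x)\le f(y)+\langle g(y),x-y\rangle+\frac L2\|x-y\|^2$ whenever $x,y$ lie in the same $X_i$.*
2. *It has the form $F(f_1,\dots,f_k)$, where the $f_i$ have $L$-Lipschitz gradients and $F$ is $1$-Lipschitz in the maximum norm. This includes $\max_if_i$.*

*Proof.* In the first case choose a point $w_i$ in each nonempty set $X_i\cap B(w,d)$. Let $E$ be the orthogonal complement of the vectors $g(w_i)$. If $v\in E$, $\|v\|\le d$ and $w+v\in X_i$, then
$$f(w+v)\le f(w_i)+\langle g(w_i),w-w_i\rangle+2Ld^2\le f(w)+2Ld^2.$$
In the second case take the orthogonal complement of the vectors $\nabla f_i(w)$. On it $|f_i(w+v)-f_i(w)|\le L\|v\|^2/2$. □

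The method stores inequalities $\ell\le\beta$, called *cuts*. They define a polyhedron $P$, initially $\mathbb R^n$. Let $\mathcal E(z,\Sigma)=z+\Sigma^{1/2}B(0,1)$. For a convex set $Z$, a point $c$ and a matrix $S\succ0$, the *auxiliary problem* is
$$\Phi(P)=\inf\{K(z,\Sigma):\ z\in Z,\ \Sigma\succ0,\ \mathcal E(z,\Sigma)\subseteq P\},\tag{2}$$
$$K(z,\Sigma)=(z-c)^\top S^{-1}(z-c)+\operatorname{tr}(S^{-1}\Sigma-I)-\ln\det(S^{-1}\Sigma)\ \ge0.$$
It is convex in $(z,\Sigma^{1/2})$ and needs no oracle calls. We solve it to absolute accuracy $1/30$, whatever $\epsilon$ is.

The method works in phases. At the start of phase $p$ it has a point $x_p\in Q$ and numbers $a_p,\Delta_p$ with
$$a_p\le f^*\le f(x_p)\le a_p+\Delta_p.\tag{3}$$
Any such triple with $x_0\in Q\cap B(0,R)$ can be used at the start. The default is $x_0=0$, $\Delta_0=R\|g(0)\|$, $a_0=f(0)-\Delta_0$.

Put $R_p=\min\{R,\sqrt{2\Delta_p/\mu}\}$, with $R_p=R$ if $\mu=0$. Put $c_p=0$ if $R_p=R$, and $c_p=x_p$ otherwise. The other parameters are
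$$J_p=\max\Big\{1,\sqrt{\frac{LR_p^2}{k\Delta_p}}\Big\},\qquad T_p=\lceil2J_p\rceil,\qquad\sigma_p^2=\frac{J_p\Delta_p}{128L},$$
$$Z_p=Q\cap B(c_p,2R_p),\qquad S_p=\sigma_p^2I.$$
We write $\Phi_p$ for (2) with the data $Z_p,c_p,S_p$. Earlier points are averaged with the weights
$$\theta_i=\frac4{i(i+1)(i+2)}\quad(i\ge1),\qquad\sum_i\theta_i=1,\qquad\sum_ii\theta_i=2.$$

**Algorithm 1**

```
for p = 0, 1, 2, ... do
    if Δ_p ≤ ε then return x_p
    y_t := x_p for all t ≤ 0;   t := 1
    while t ≤ T_p do
        z := centre of a 1/30-optimal feasible pair for Φ_p(P)
        b := Σ_{i≥1} θ_i y_{t−i}
        y := (J_p b + z)/(J_p + 1)
        call the oracle at y and form the tangent ℓ
        if f(y) ≤ a_p + Δ_p − t Δ_p/(4 T_p) then
            y_t := y;   t := t + 1
        else if ℓ and all stored tangents are ≤ a_p + Δ_p/4
                at some common point of Q ∩ B(c_p, R_p) then    [level test]
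            e_ℓ := Σ_{i≥1} θ_i D_ℓ(y_{t−i})
            store the cut  ℓ ≤ a_p + Δ_p/2 + J_p e_ℓ
        else
            leave the while loop
        end if
    end while
    if t > T_p then   x_{p+1} := y_{T_p},   a_{p+1} := a_p
    else              x_{p+1} := x_p,       a_{p+1} := a_p + Δ_p/4
    Δ_{p+1} := 3Δ_p/4
    add Δ_p to the right side of each cut stored in phase p     [relaxation]
end for
```

Cuts are kept from phase to phase, and each is relaxed exactly once.

The choice of $J_p$ balances two costs. We will see that a phase is charged $O(kJ_p)$ for thin directions and $O(LR_p^2/(J_p\Delta_p))$ for the position of the centre.

The ratio $R_p^2/\Delta_p$ is nondecreasing and grows by at most a factor $4/3$ per phase. Hence
$$J_p\le J_{p+1},\qquad\frac34\le\frac{\sigma_{p+1}^2}{\sigma_p^2}\le\sqrt{\frac34},\qquad\frac{(2R_p)^2}{\sigma_p^2}\le512\,kJ_p.\tag{4}$$

## 3 Algorithm Correctness

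The statements of this section use only that $z\in Z_p$, and not how $z$ was chosen.

**Lemma 3.1.** *In every phase (3) holds and $B(c_p,R_p)$ contains a solution. The numbers $a_p$ do not decrease and the numbers $a_p+\Delta_p$ do not increase. The points $x_p$, $c_{p+1}$ and all queries of phase $p$ lie in $Z_p$, and $Z_p\subseteq B(0,17R)$.*

*Proof.* Suppose (3) holds in phase $p$. The ball contains a solution by the choice of $R$ if $R_p=R$, and by (1) otherwise. If the phase ends with $t>T_p$, then $f(x_{p+1})\le a_p+\frac34\Delta_p$. If the level test fails, then $f^*>a_p+\Delta_p/4$, since all tangents are at most $f^*$ at a solution. This proves (3) for $p+1$. The monotonicity is clear from the updates.

If $R_p<R$, then $x_p=c_p\in Z_p$. Otherwise $Z_p=Z_0$, and $x_p\in Z_p$ by induction. Queries are convex combinations of $x_p$ and of centres $z$, so they and $x_{p+1}$ lie in $Z_p$. The point $c_{p+1}$ is $x_{p+1}$ or $c_p$.

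Once $R_p<R$, the radii decrease by the factor $\sqrt{3/4}$ per phase. Every $Z_p$ is therefore within distance $2R+2R/(1-\sqrt{3/4})<17R$ of the origin. □

In particular, the returned point satisfies $f(x_p)-f^*\le\epsilon$.

**Lemma 3.2.** *Each new cut is violated by the current centre $z$.*

*Proof.* Drop the index $p$. Let $\eta=\Delta/(4T)\le\Delta/(8J)$ and $F_t=a+\Delta-t\eta$. We have $f(y_s)\le F_s$ for all $s<t$, including $s\le0$. Thus
$$\ell(b)=\sum_i\theta_if(y_{t-i})-e_\ell\le F_t+2\eta-e_\ell.$$
A cut is stored only when $f(y)>F_t$, and $F_t\ge a+\frac34\Delta$. Therefore
$$\ell(z)=(J+1)f(y)-J\ell(b)>F_t-2J\eta+Je_\ell\ge a+\Delta/2+Je_\ell.\qquad\square$$

**Lemma 3.3.** *Fix any moment of phase $p$ before its relaxation. There is a point $\hat x\in Q\cap B(c_p,\frac76R_p)$ at which all stored tangents are at most $a_p+\Delta_p$, and at which each cut $\ell\le\beta$ from a phase $q\le p$ has slack*
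$$\beta-\ell(\hat x)\ge\frac{\Delta_q}8+\frac16D_\ell(x_p)+J_qe_\ell.\tag{5}$$

*Proof.* If the level test has succeeded in this phase, let $\tilde x$ be the point from its last success. Otherwise let $\tilde x$ be a solution in $B(c_p,R_p)$. In both cases all stored tangents are at most $a_p+\Delta_p$ at $\tilde x$, and those of phase $p$ are at most $a_p+\Delta_p/4$.

Put $\hat x=\frac56\tilde x+\frac16x_p$. It lies in the stated set by Lemma 3.1. Note that $\ell(x_p)\le a_p+\Delta_p-D_\ell(x_p)$. For $q=p$ we get
$$\ell(\hat x)\le a_p+\tfrac38\Delta_p-\tfrac16D_\ell(x_p),\qquad\beta=a_p+\tfrac12\Delta_p+J_pe_\ell.$$
For $q<p$ we get
$$\ell(\hat x)\le a_p+\Delta_p-\tfrac16D_\ell(x_p),\qquad\beta=a_q+\tfrac32\Delta_q+J_qe_\ell,$$
and $a_p+\Delta_p\le a_q+\Delta_q$. Both cases give (5). □

So $\hat x\in Z_p$ is an interior point of $P$, and the auxiliary problem is always feasible.

## 4 Auxiliary Problem

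In this section $P$ is a polyhedron and $Z$ is a convex set. After an affine change of variables we may assume in the proofs that $S=I$ and $c=0$.

**Lemma 4.1.** *Let $(z,\Sigma)$ be feasible in (2) and $K(z,\Sigma)\le\Phi(P)+\frac1{30}$. If $P'\subseteq P$ and $z\notin P'$, then $\Phi(P')\ge\Phi(P)+\frac15$.*

*Proof.* Let $(z',\Sigma')$ be feasible for $P'$. Write $\Sigma=WW^\top$ and $\Sigma'=W\Lambda^2W^\top$, where $\Lambda$ is diagonal with entries $\lambda_i>0$. Put
$$\bar z=\frac{z+z'}2,\qquad d=\frac{z-z'}2,\qquad\bar K=\frac{K(z,\Sigma)+K(z',\Sigma')}2.$$
We show that $\Phi(P)\le\bar K-\ln\frac98$.

*Case 1: some $\lambda_i\le\frac12$.* Take $\Sigma_1=W\big(\frac{I+\Lambda}2\big)^2W^\top$. The ellipsoid $\mathcal E(\bar z,\Sigma_1)$ lies in the Minkowski average of the two given ellipsoids, hence in $P$. Moreover $\Sigma_1\preceq\frac12(\Sigma+\Sigma')$ and
$$\frac{\det\Sigma_1}{\sqrt{\det\Sigma\,\det\Sigma'}}=\prod_i\frac{(1+\lambda_i)^2}{4\lambda_i}\ge\frac98.$$
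So $K(\bar z,\Sigma_1)\le\bar K-\ln\frac98$.

*Case 2: all $\lambda_i>\frac12$.* Take $G=W\Lambda W^\top$ and $\Sigma_2=G+dd^\top$. If the half-space $\langle u,x-\bar z\rangle\le h$ contains $P$, then
$$h-\langle u,d\rangle\ge\|W^\top u\|,\qquad h+\langle u,d\rangle\ge\|\Lambda W^\top u\|.$$
Thus $h\ge0$. Multiplying and using the Cauchy–Schwarz inequality, we get $h^2\ge\langle u,d\rangle^2+u^\top Gu=u^\top\Sigma_2u$. Hence $\mathcal E(\bar z,\Sigma_2)\subseteq P$.

We have
$$G\preceq\tfrac12(\Sigma+\Sigma'),\qquad\det G=\sqrt{\det\Sigma\,\det\Sigma'},\qquad\|\bar z\|^2+\|d\|^2=\tfrac12(\|z\|^2+\|z'\|^2).$$
These relations give
$$K(\bar z,\Sigma_2)\le\bar K-\ln(1+d^\top G^{-1}d).$$
Since $z\notin\mathcal E(z',\Sigma')$, we have $4d^\top(\Sigma')^{-1}d\ge1$. Since all $\lambda_i>\frac12$, we have $G\preceq2\Sigma'$. So $d^\top G^{-1}d\ge\frac18$, as needed.

In both cases $K(z',\Sigma')\ge\Phi(P)+2\ln\frac98-\frac1{30}>\Phi(P)+\frac15$. □

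Next we bound $\Phi$ from above. Fix $\hat x\in P\cap Z$. For $\rho>0$ let $r(\rho)$ be the least codimension of a linear subspace $E$ such that
$$\hat x+\{v\in E:\ v^\top S^{-1}v\le\rho^2\}\subseteq P.$$
This is the number of directions in which $P$ is thin at scale $\rho$.

**Lemma 4.2.** *Suppose $(z-c)^\top S^{-1}(z-c)\le A$ on $Z$.*

1. *We have $\Phi(P)\le A+3\sum_{i\ge0}r(2^{1-i})$.*
2. *Let $\Phi^+$ be the value of (2) for other data $P^+,Z^+,c^+,S^+$ with*
$$P^+\subseteq\hat x+9(P-\hat x),\qquad Z^+\subseteq\hat x+18(Z-\hat x),\qquad S^+\succeq\tfrac34S.$$
*Then $\Phi(P)\le\Phi^++A+7r(2)$.*

*Proof.* Let $\psi(\lambda)=\lambda-1-\ln\lambda$ for $\lambda\le1$, and $\psi(\lambda)=0$ for $\lambda\ge1$. This function is nonincreasing, and $\psi(\lambda/u)\le\psi(\lambda)+\ln u$ for $u\ge1$. Lowering the eigenvalues of $\Sigma$ that exceed $1$ to $1$ preserves feasibility. So every feasible pair gives
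$$\Phi(P)\le A+\sum_j\psi(\lambda_j(\Sigma)),\tag{6}$$
where eigenvalues are numbered in increasing order. We also use the inclusion $\mathcal E(0,\Sigma_1+\Sigma_2)\subseteq\mathcal E(0,\Sigma_1)+\mathcal E(0,\Sigma_2)$ for $\Sigma_1,\Sigma_2\succeq0$, which follows by comparing support functions. Let $\Pi_i$ be the orthogonal projector onto a subspace that realizes $r(2^{1-i})$.

1\. We may assume the sum is finite, so $\Pi_{i_0}=I$ for some $i_0$. Take $\Sigma=\sum_{i\le i_0}16^{-i}\Pi_i$. Then
$$\mathcal E(0,\Sigma)\subseteq\sum_{i\le i_0}2^{-i-1}\,\Pi_iB(0,2^{1-i})\subseteq P-\hat x.$$
At most $r(2^{1-i})$ eigenvalues of $\Sigma$ are smaller than $16^{-i}$. Also $\psi(\lambda)\le\ln16\cdot\#\{i\ge0:\lambda<16^{-i}\}$. Now apply (6).

2\. Let $(z,\Sigma)$ be feasible for the second problem. The set $P$ contains $\hat x+\frac19(\mathcal E(z,\Sigma)-\hat x)$ and $\hat x+\Pi_0B(0,2)$, hence their Minkowski average. So the pair
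$$z'=\hat x+\frac{z-\hat x}{18},\qquad\Sigma'=\frac\Sigma{324}+\Pi_0$$
is feasible for the first problem. For $j>r(2)$ we have $\lambda_j(\Sigma')\ge1$. For all $j$ the minimax principle gives
$$\lambda_j(\Sigma')\ge\frac{\lambda_j(\Sigma)}{324}\ge\frac{\lambda_j((S^+)^{-1}\Sigma)}{432}.$$
By (6),
$$\Phi(P)\le A+r(2)\ln432+\sum_j\psi\big(\lambda_j((S^+)^{-1}\Sigma)\big).$$
The last sum is at most the objective of the second problem at $(z,\Sigma)$, and $\ln432<7$. □

The second part lets us pass to the next phase at a constant price per thin direction, however thin it is. Restarting the polyhedron would introduce an extra logarithm into the estimate.

## 5 Convergence

Fix a moment of phase $p$ before its relaxation. Let $r_p(\rho)$ be defined by the current polyhedron, the matrix $S_p$ and the point $\hat x$ of Lemma 3.3.

**Lemma 5.1.** *If $f$ is $(k,L)$-flat and $0<\rho\le2$, then*
$$r_p(\rho)\le k+176\,kJ_p\,(\rho/2)^{2/3}.$$

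*Proof.* Put $d=\rho\sigma_p$. For $w\in Q$ and $\lambda>0$, let $E(w,\lambda)$ be the subspace of Definition 2.1 for the radius $d/\lambda$. Let $\ell$ be any tangent, with slope $g$. From $\ell(w+v/\lambda)\le f(w+v/\lambda)$ we get
$$\langle g,v\rangle\le\lambda D_\ell(w)+\frac{2Ld^2}\lambda\qquad(v\in E(w,\lambda),\ \|v\|\le d).\tag{7}$$
We choose a few pairs $(w,\lambda)$ so that, for each cut, one of them makes the right side of (7) at most the slack (5). The intersection of the chosen subspaces then bounds $r_p(\rho)$.

For $q\le p$ put $u_q=(2\sigma_q/d)^2\ge1$, so that $Ld^2=J_q\Delta_q/(32u_q)$.

*Phases with $u_q\ge3J_q$.* Here $12Ld^2\le\Delta_q/8$. The single pair $(x_p,\frac16)$ serves all cuts of all these phases.

*Phases with $u_q<3J_q$.* Let $h=\lfloor u_q^{1/3}\rfloor$. Split the counter values $1,\dots,T_q$ into blocks $\{t_0+1,\dots,t_0+h\}$, where $t_0=0,h,2h,\dots$. Every cut stored during such a block satisfies
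$$e_\ell\ge\theta_hD_\ell(y_{t_0})\ge\frac{D_\ell(y_{t_0})}{2h^3},$$
where $y_{t_0}$ is the point of phase $q$. Take $w=y_{t_0}$ and $\lambda=J_q/(2h^3)$. Then
$$\lambda D_\ell(w)\le J_qe_\ell,\qquad\frac{2Ld^2}\lambda=\frac{h^3\Delta_q}{8u_q}\le\frac{\Delta_q}8.$$
So one pair serves the whole block. Since $T_q\le3J_q$ and $u_q^{1/3}\le2J_q$, the number of blocks is at most
$$1+6J_qu_q^{-1/3}\le8J_qu_q^{-1/3}.$$

By (4),
$$J_qu_q^{-1/3}\le J_p(\rho/2)^{2/3}(3/4)^{(p-q)/6},$$
and $\sum_{j\ge0}(3/4)^{j/6}<22$. Each pair adds at most $k$ to the codimension, which gives the result. □

This is where the weights $\theta_i$ matter. Their finite mean was used in Lemma 3.2. Their slow decay lets one subspace serve a long block of steps at small scales.

**Theorem 5.2.** *Let $f$ be convex and $(k,L)$-flat, and let $\|g(x)\|\le M$ on $Q\cap B(0,17R)$. Let $0<\epsilon\le\min\{LR^2,MR\}$. Then Algorithm 1 with the default start returns $x\in Q$ with $f(x)-f^*\le\epsilon$ after*
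$$O\Big(\sqrt{\frac{kLR^2}\epsilon}+k\ln\frac{2MR}\epsilon\Big)\tag{8}$$
*oracle calls. If $\mu>0$, the number of calls is also*
$$O\Big(\sqrt{\frac{kL}\mu}\,\ln\Big(2+\frac{\mu R^2}\epsilon\Big)+k\ln\frac{2MR}\epsilon\Big).\tag{9}$$

*Proof.* Stop the run after any finite number of calls, in some phase $\bar p$. It suffices to bound this number. We have $\Delta_{\bar p}>\epsilon$ and $\Delta_0\le MR$, so there are $O(\ln(2MR/\epsilon))$ phases.

Let $N_p$ be the number of cuts stored in phase $p$. The phase makes at most $N_p+T_p+1$ calls. Let $P_p$ be the polyhedron at the end of the phase, and $P_p^+$ the same polyhedron after relaxation. Put $P_{-1}^+=\mathbb R^n$. Lemmas 3.2 and 4.1 give $N_p/5\le\Phi_p(P_p)-\Phi_p(P_{p-1}^+)$. Since $\Phi_0\ge0$,
$$\frac15\sum_{p\le\bar p}N_p\le\sum_{p<\bar p}\big[\Phi_p(P_p)-\Phi_{p+1}(P_p^+)\big]+\Phi_{\bar p}(P_{\bar p}).\tag{10}$$

By (4), Lemma 4.2 applies with $A=512kJ_p$. We check the conditions of its second part.

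- Relaxation changes a slack $s\ge\Delta_p/8$ at $\hat x$ into $s+\Delta_p\le9s$.
- If $z\in Z_{p+1}$, then $\|z-c_p\|\le4R_p$ by Lemma 3.1. Since $\|\hat x-c_p\|\le\frac76R_p$, the point $\hat x+(z-\hat x)/18$ lies in $Z_p$.
- By (4), $S_{p+1}\succeq\frac34S_p$.

With Lemma 5.1, each bracket in (10) is therefore $O(kJ_p)$.

For the last term note that $J_{\bar p}\le LR^2/\epsilon$, so $\sigma_{\bar p}/\Delta_{\bar p}\le R/(8\epsilon)$. All slacks at $\hat x$ are at least $\Delta_{\bar p}/8$, and all slopes have norm at most $M$. Hence $r_{\bar p}(\rho)=0$ for $\rho\le\epsilon/(MR)$. The first part of Lemma 4.2 and Lemma 5.1 give
$$\Phi_{\bar p}(P_{\bar p})=O\Big(kJ_{\bar p}+k\ln\frac{2MR}\epsilon\Big).$$

Thus the number of calls is $O\big(\sum_pkJ_p+k\ln(2MR/\epsilon)\big)$. Finally,
$$kJ_p\le k+\min\Big\{\sqrt{kLR^2/\Delta_p},\ \sqrt{2kL/\mu}\Big\}.$$
The first expression in the minimum grows geometrically, which gives (8). For (9), the minima over the phases with $\Delta_p\ge\mu R^2/2$ sum to $O(\sqrt{kL/\mu})$, and there are $O(\ln(2+\mu R^2/\epsilon))$ other phases. □

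We make two remarks. Firstly, the method does not use $M$, and the oracle may return any subgradient. Secondly, every convex function on $\mathbb R^k$ is $(k,L)$-flat for every $L>0$. By the classical lower bound [7], a term of order $k\ln(1/\epsilon)$ therefore cannot be removed from (8) on this class.

## 6 Maximum of Smooth Functions

For a maximum of smooth functions the number $M$ is not controlled by $L$ and $R$. We now remove it.

**Theorem 6.1.** *Let $f=\max_{i\le k}f_i$, where the $f_i$ are convex and have $L$-Lipschitz gradients on $\mathbb R^n$. Let the oracle return $f(y)$ and $\nabla f_i(y)$ for some maximizing index $i$, which is not revealed. For $0<\epsilon\le LR^2$ there is a deterministic method that finds $x\in Q$ with $f(x)-f^*\le\epsilon$ and satisfies (8) and (9) with $M$ replaced by $LR$.*

The idea is to move the large parts of the slopes into the constraints on the centre, where Lemma 4.2 does not charge for them.

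*Proof.* **The start.** Query $0$. Then repeatedly query a minimizer over $Q\cap B(0,R)$ of the maximum of the tangents found so far. The minimum value $a$ of this model is at most $f^*$. Among the first $k+1$ queries two use the same $f_i$. At the later one, $f$ exceeds the earlier tangent by at most $2LR^2$, so $f\le a+2LR^2$ there. We stop when this inequality holds and obtain (3) with $\Delta_0=2LR^2$. Then $J_0=1$ and $\sigma_p\le\sigma_0=R/8$.

**The modification.** Put $H=\frac L2(34R)^2$. Call two tangents *close* if they differ by at most $H$ on $B(0,17R)$. Their slopes then differ by at most $H/(17R)$. Two tangents to the same $f_i$ at points of this ball are close, since both lie between $f_i-H$ and $f_i$ there.

We run Algorithm 1 with an initially empty list of *base tangents* $\ell^{(1)},\ell^{(2)},\dots$. They count as stored tangents in the level test. Suppose the algorithm is about to store a cut $\ell\le\beta$.

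- If $\ell$ is close to no base tangent, append it to the list and store no cut. This happens at most $k$ times.
- Otherwise choose a close $\ell^{(i)}$ and store the cut together with its *lift*
$$\ell(x)-\ell^{(i)}(x)+\tau_i\le\beta,\qquad(x,\tau)\in\mathbb R^n\times\mathbb R^k.\tag{11}$$

The auxiliary problem is now solved in $\mathbb R^{n+k}$ for the polyhedron of the lifts. Its reference point is $(c_p,a_0,\dots,a_0)$ and its matrix is $\operatorname{diag}(\sigma_p^2I_n,H^2I_k)$. Its set of centres is
$$\tilde Z_p=\{(z,\tau):\ z\in Z_p,\ \ |\tau_i-a_0|\le2H\text{ for all }i,\ \ \tau_i\ge\ell^{(i)}(z)\text{ for all base tangents}\}.$$
The query uses only the component $z$. Section 3 and Lemma 5.1 therefore remain valid for the unlifted cuts. We check the facts about the lifted problem that the proof of Theorem 5.2 needs.

**Progress.** On $\tilde Z_p$ the left side of (11) is at least $\ell(z)$. So the centre violates each new lift, and Lemma 4.1 applies. A new base tangent only shrinks $\tilde Z_p$ and cannot decrease $\Phi_p$.

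**Slacks.** Take $\hat x$ from Lemma 3.3. Put $\hat\tau_i=\max\{\ell^{(i)}(\hat x),a_0-2H\}$, or $\hat\tau_i=a_0$ if $\ell^{(i)}$ does not exist yet. Since $\ell^{(i)}(\hat x)\le a_0+\Delta_0$, we have $(\hat x,\hat\tau)\in\tilde Z_p$.

If $\hat\tau_i=\ell^{(i)}(\hat x)$, the lift (11) has the same slack as the original cut. Otherwise its left side is at most $a_0-H$, while $\beta\ge a_0$, so its slack is at least $H$. In both cases a lift from phase $q$ has slack at least $\Delta_q/8$.

The conditions of Lemma 4.2 now follow as before, with $A=512kJ_p+4k$. Here we use that the constraints involving $\tau$ are convex and do not change at a phase transition.

**Thin directions.** Let $E$ be the subspace given by Lemma 5.1 for some $\rho\le2$. Let $E'$ consist of the vectors of $E$ orthogonal to the slopes of all base tangents. For $v\in E'$ with $\|v\|\le\rho\sigma_p$, the shift $(v,0)$ changes the left side of (11) by exactly the change of $\ell$. This change is at most the original slack. It is also at most $\frac H{17R}\cdot\frac R4<H$. So it is at most the lifted slack in both cases above. Hence the bound of Lemma 5.1 grows by at most $2k$.

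Finally, a shift of length $\rho$ in the lifted metric changes the left side of (11) by at most $2\rho H$. So $r_p(\rho)=0$ for $\rho\le\epsilon/(16H)$.

There are $O(\ln(2LR^2/\epsilon))$ phases. The summation (10) now gives
$$O\Big(\sum_pkJ_p+k\ln\frac{2LR^2}\epsilon\Big)$$
calls, including the at most $2k+1$ additional ones. The sum was estimated in Theorem 5.2. □

## 7 Problems with Functional Constraints

We return to the problem behind the Halving Square Method:
$$\varphi^*=\min\{\varphi_0(x):\ x\in Q,\ \varphi_1(x)\le0,\dots,\varphi_m(x)\le0\}.$$
Let $\varphi_0$ be $\mu$-strongly convex with $L_0$-Lipschitz gradient, where $\mu>0$. Let the constraints be convex with $L_1$-Lipschitz gradients. All these functions are given on $\mathbb R^n$.

Suppose $\|x^*\|\le R$ and there is a Lagrange multiplier with $\|\lambda^*\|_1\le A$ for a known $A>0$. Under Slater's condition, $A$ can be taken as the side of the square in [1]. Put $L=L_0+2AL_1$.

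**Corollary 7.1.** *For $\epsilon\le LR^2$, one can find $x\in Q$ with*
$$\varphi_0(x)-\varphi^*\le\epsilon,\qquad\max_{i\ge1}\varphi_i(x)\le\epsilon/A,\qquad\|x-x^*\|^2\le2\epsilon/\mu$$
*in $O\big((m+\sqrt{mL/\mu})\ln(2LR^2/\epsilon)\big)$ steps. Each step uses the value and gradient of $\varphi_0$ and of one most violated constraint, if there is one.*

*Proof.* Let $V=\max\{0,\varphi_1,\dots,\varphi_m\}$ and $f=\varphi_0+2AV$. This is a maximum of $m+1$ functions that are $\mu$-strongly convex with $L$-Lipschitz gradients. On $Q$ we have $\varphi_0+\sum_i\lambda_i^*\varphi_i\ge\varphi^*$, hence $f\ge\varphi^*+AV$. So $x^*$ minimizes $f$ and $f^*=\varphi^*$. The inequality $f(x)-f^*\le\epsilon$ implies all three claims. Apply Theorem 6.1. □

## 8 Complexity

In this section $Q=\mathbb R^n$. Methods may be randomized and may query arbitrary points. The oracle returns the gradient of the maximizing function with the least index, and it may reveal this index.

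**Theorem 8.1.** *Let $k\ge2$ and $L\ge4\mu>0$. Put*
$$\gamma=\ln\big(1+4\sqrt{k\mu/L}\big),\qquad\nu=\ln\frac{\mu R^2}{64\epsilon},$$
*and assume $\nu\ge4\gamma$. Let $n$ be sufficiently large in terms of these parameters. For every method that makes at most $k\nu/(32\gamma)$ calls, there is a function $f$ on which its error exceeds $\epsilon$ with probability at least $2/3$. This $f$ is a maximum of $k$ functions that are $\mu$-strongly convex with $L$-Lipschitz gradients, and its minimizer has norm $R$.*

*Proof.* **The function.** Let $m=k-1$ and $T=\lfloor\nu/(4\gamma)\rfloor$. We may assume that the method makes exactly $N$ calls, where $N\le mT/2$. Define $\omega\in(0,1)$ by $\omega+\omega^{-1}=2+16m\mu/L$. Then $\omega^{-1/2}-\omega^{1/2}=4\sqrt{m\mu/L}$, so $\omega\ge e^{-2\gamma}$ and $\omega^{2T}\ge e^{-\nu}$.

Let $\xi_j=\xi_0\omega^j$, with $\xi_0>0$ chosen so that $m\sum_{j=1}^{2T}\xi_j^2=R^2$. Let $\delta=\xi_{2T}-\xi_{2T+1}$. For $y\in\mathbb R^{2T}$ put
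$$\chi(y)=\frac L{32}\sum_{j=1}^{2T}(y_{j-1}-y_j-\delta)_+^2,\qquad y_0:=\xi_0.\tag{12}$$
This function is convex with $L/4$-Lipschitz gradient. At $\xi=(\xi_1,\dots,\xi_{2T})$,
$$\partial_j\chi(\xi)=-\frac L{16}(\xi_{j-1}-2\xi_j+\xi_{j+1})=-m\mu\xi_j.$$
For $j=2T$ this uses the choice of $\delta$.

Let $u_{ij}$, $1\le i\le m$, $1\le j\le2T$, be a uniformly random orthonormal system in $\mathbb R^n$. Define
$$f_i(x)=\chi\big((\langle u_{ij},x\rangle)_j\big)+\frac\mu2\|x\|^2,\qquad f_0(x)=\frac L2(\|x\|^2-R^2),\qquad f=\max_{0\le i\le m}f_i.$$
The point $x^*=\sum_{i,j}\xi_ju_{ij}$ has norm $R$. At this point $f_1=\dots=f_m\ge0=f_0$, and the gradients of $f_1,\dots,f_m$ sum to zero. So $x^*$ minimizes $f$.

For $i\ge1$ the gradient of $f_i$ is $L/2$-Lipschitz. Hence there is $\bar R\ge2R$, independent of $n$ and of the $u_{ij}$, such that $f_0$ is the only maximizing function outside $B(0,\bar R)$.

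**The information.** Fix the random seed of the method, and regard its output as query number $N+1$. For a word $w=(i_1,\dots,i_N)\in\{0,\dots,m\}^N$, let $t_i(s)$ be the number of occurrences of $i$ before position $s$.

Define a simulated run for $w$ as follows. Call $s$ is answered with the index $i_s$ and with the value and gradient of $f_{i_s}$. If $i_s\ge1$, only the terms $j\le t_{i_s}(s)+1$ of (12) are retained. On impossible transcripts the method is extended in any fixed measurable way.

The simulated query $x_s^w$ depends only on the vectors $u_{ij}$ with $j\le t_i(s)$. Given these, each other $u_{ij}$ is uniform on the unit sphere of a subspace of dimension at least $n-2mT$. By Chebyshev's inequality, for $j>t_i(s)$,
$$\Pr\big(\|x_s^w\|\le\bar R,\ |\langle u_{ij},x_s^w\rangle|>\delta/2\big)\le\frac{4\bar R^2}{\delta^2(n-2mT)}.$$
The number of tuples $(w,s,i,j)$ does not depend on $n$. For large $n$, with probability at least $2/3$ none of these events occurs. Assume this from now on.

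Let $w$ be the word of indices in the real run. By induction the real run coincides with the simulated run for $w$. Indeed, if $i_s=0$ the answers agree. If $i_s\ge1$, the query lies in $B(0,\bar R)$, so its coordinates along $u_{i_sj}$ with $j>t_{i_s}(s)$ are at most $\delta/2$ in absolute value. The omitted terms of (12) then vanish together with their gradients.

**The error.** Let $x$ be the output. If $\|x\|>\bar R$, then $\|x-x^*\|\ge R$. Otherwise use that at least $m/2$ indices $i\ge1$ have $t_i(N+1)\le T$. For these indices and $j>T$,
$$|\langle u_{ij},x-x^*\rangle|\ge\xi_j-\delta/2\ge\xi_j/2.$$
Also $\sum_{j=T+1}^{2T}\xi_j^2\ge\omega^{2T}R^2/(2m)$. In both cases $\|x-x^*\|^2\ge\omega^{2T}R^2/16$. Strong convexity gives
$$f(x)-f^*\ge\frac{\mu R^2e^{-\nu}}{32}=2\epsilon.$$
Averaging over the seed yields one fixed orthonormal system on which the method fails with probability at least $2/3$. □

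Define the *dimension-free complexity* as the least number of calls that suffices, in every dimension, to find an $\epsilon$-solution with probability at least $1/2$ on every instance.

**Corollary 8.2.** *Let $k\ge2$. Consider maxima of $k$ convex functions with $L$-Lipschitz gradients that have a minimizer in $B(0,R)$, with the oracle of Theorem 6.1.*

1. *If $\epsilon\le10^{-5}LR^2/(k\ln^2(2k))$, the dimension-free complexity is*
$$\Theta\big(\sqrt{kLR^2/\epsilon}\big).$$
2. *If the functions are $\mu$-strongly convex, $L/\mu\ge\max\{k,4\}$ and $\epsilon\le10^{-5}\mu R^2/k$, it is*
$$\Theta\big(\sqrt{kL/\mu}\,\ln(\mu R^2/\epsilon)\big).$$

*Both orders are attained by a deterministic method.*

*Proof.* For $u\ge k$ we have $k\ln(2u)\le k\ln k+2\sqrt{ku}$. Apply this with $u=LR^2/\epsilon$ in the first case and with $u=L/\mu$ in the second. Under the stated conditions, the term $k\ln(2LR^2/\epsilon)$ of Theorem 6.1 is then absorbed by the main term.

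Since $\gamma\le4\sqrt{k\mu/L}$, the bound of Theorem 8.1 is at least $\frac\nu{128}\sqrt{kL/\mu}$. In the first case take $\mu=200\epsilon/R^2$; then $L\ge4\mu$ and $\nu>1>4\gamma$. In the second case $4\gamma\le4\ln5\le\nu$ and $\nu\ge\frac12\ln(\mu R^2/\epsilon)$. □

## 9 Other Methods

The table gives worst-case numbers of component gradients for a maximum of $k$ smooth strongly convex functions as $\epsilon\to0$.

| Method | Information per call | Gradients in total |
|---|---|---|
| Minimax scheme [8] | all $k$ values and gradients | $O(k\sqrt\kappa\ln\frac1\epsilon)$ |
| Bundle-level method [5] | maximum and one active gradient | $O(k^2\kappa\ln\frac1\epsilon)$ |
| APEX [6] | maximum and one active gradient | $O(k\sqrt\kappa\ln\frac1\epsilon)$ |
| Theorem 6.1 | maximum and one active gradient | $O((k+\sqrt{k\kappa})\ln\frac1\epsilon)$ |

APEX has advantages that our method lacks. It does not need $L$ or $\mu$, its subproblems are quadratic programs, and it assumes piecewise smoothness only on the feasible set. For general piecewise smooth functions its estimate does not involve $M$.

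The dual methods of [1, 2, 3] use a different oracle, in which the method chooses the multipliers. For saddle-point problems with a low-dimensional block, Fomin and Gasnikov [9] recently showed how to avoid accurate inner solves.

Several of our tools come from earlier work.

- Lemma 4.1 is a regularized version of the volume lemma for the method of inscribed ellipsoids [10].
- The objective $K$ is twice a Kullback–Leibler divergence between Gaussian distributions. It is used with ellipsoidal margin constraints in confidence-weighted learning [11].
- The bracket (3), the level test and queries at averaged points come from level methods [12, 13]. Holding the averaged point fixed during a series of cuts is also done in [6].
- The lower bound combines Nesterov's chain [8], direct sums of chains as in [14], and the flattened links and random rotations of [15].

## 10 Conclusion

We found the order of the dimension-free oracle complexity of minimizing a maximum of $k$ smooth convex functions at small $\epsilon$. We did the same in the strongly convex case when $L/\mu\ge\max\{k,4\}$. In these ranges the $k$ pieces cost a factor of order $\sqrt k$ compared with one smooth function. Neither randomization nor knowledge of the active index improves this order.

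Some questions remain. For $4\le L/\mu<k$, our bounds differ by a factor $O(\ln(2k\mu/L))$ as $\epsilon\to0$. For general piecewise smooth functions we have not removed $M$ from the logarithm. Finally, the method needs $k$, $L$, $R$ and $\mu$, and it solves a determinant optimization problem at each step. We did not test it numerically, and a cheap adaptive method with the same estimates remains to be found.
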